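# The exact price of unknown sparsity in high dimensional alpha tests with $L_q$-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many extra time periods an alpha test needs because it does not know how sparse the pricing errors are. The benchmark is a Gaussian oracle. It knows the alternative and the error covariance, and uses the most powerful test that is symmetric, meaning invariant to the order and signs of the standardized alpha estimates. We assume serially independent errors with sub-Gaussian independent components, correlation eigenvalues bounded away from zero and infinity, a stable factor design, and $T\gg(\log N)^{14}$.

One test, which adds standardized $L_q$ statistics with weights $2^{-q/4}$ and includes a maximum screen of vanishing size, asymptotically matches the oracle at every alpha vector once its sample is longer by any fixed factor above $\sqrt2$. No symmetric test does so with a factor below $\sqrt2$ for all such correlation matrices. We also characterize the exact factor for each limiting correlation structure. For uncorrelated errors it lies between $1.15$ and $1.155$, and the lower bound then covers all tests.

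## 1 Introduction

Consider the linear factor pricing model
$$
Y_{it}=\alpha_i+\beta_i^{\top}f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
with excess returns $Y_{it}$ and $p$ observed factors $f_t$. The factors price the assets if
$$
H_0:\ \alpha=(\alpha_1,\dots,\alpha_N)^\top=0 .
$$

The test of Gibbons, Ross and Shanken (1989) needs fewer assets than periods. For large $N$, Pesaran and Yamagata (2024) use the sum of squared $t$-statistics, which suits many small alphas. Feng, Lan, Liu and Ma (2022) use the maximum, which suits a few large ones. Fan, Liao and Yao (2015) and Yu, Yao and Xue (2024) combine the two kinds of evidence. Zhao, Ma and Feng (2026) add the $L_4$ and $L_6$ statistics and merge four $p$-values by a Cauchy rule. They build on the sum-of-powers tests of Xu et al. (2016) and the $U$-statistics of He et al. (2021) and Zhang, Wang and Shao (2025).

These combinations aim to come close to the test one would choose if the sparsity were known. Existing theory does not say how close one can come.

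- The detection boundaries of Ingster (1997) and Donoho and Jin (2004) locate the transition from no power to full power. They do not bound the sample needed to match a given power at every alternative.
- Kock and Preinerstorfer (2023) construct a test that is consistent whenever some norm test is. This is a statement about consistency only.
- Pinelis (2010) computes Pitman efficiencies of fixed norms for uncorrelated coordinates, with the $L_2$ test as the reference.
- The local power theorem of Zhao, Ma and Feng requires all standardized alphas to tend to zero. In that regime $L_2$ is the best of their three sum tests.

This article measures the cost of unknown sparsity as a ratio of sample sizes. The reference is the most powerful symmetric test at each alternative in the Gaussian model. For Cauchy combinations of fixed norms the ratio is unbounded (Remark 2.3). We show that the best possible ratio is a small constant.

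Our results assume serially independent sub-Gaussian errors, bounded correlation eigenvalues, a stable factor design and $T\gg(\log N)^{14}$. There are three.

1. One explicit test matches the oracle, uniformly over $\alpha\in\mathbb R^N$, at any ratio above $\sqrt2$.
2. For each limiting correlation structure, the smallest ratio available to symmetric tests is given by a variational formula, and weighted sums of $L_q$ statistics attain it.
3. This ratio always lies in $[1.13,\sqrt2]$, and its supremum is $\sqrt2$. For uncorrelated errors it lies in $[1.15,1.155]$, so the best guaranteed efficiency is about $0.87$.

The guarantee is in the spirit of the $0.864$ bound of Hodges and Lehmann (1956), and the variational problem is related to the maximin efficiency tests of Gastwirth (1966). The lower bound uses the fact that a test has a limited budget of local power to divide among orthogonal directions; see Janssen (2000). To bound the oracle's power we adapt a permanent inequality of Han and Niles-Weed (2024). Hermite sums of noisy exchangeable vectors are also studied by Hsieh et al. (2026).

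Section 2 presents the benchmark, the test and the theorems. Section 3 concludes, and the Appendix contains the proofs.

## 2 Methodology

Throughout, the level $\xi\in(0,1)$ is fixed, $z=\Phi^{-1}(1-\xi)$, and $q$ runs over the positive even integers.

### 2.1 Oracle Benchmark

Let $F$ be the $T\times p$ factor matrix, $M_F=I_T-F(F^\top F)^{-1}F^\top$ and $w_T=1_T^\top M_F1_T$. Let $\sigma_i^2$ be the error variances and $R=(r_{ij})$ the error correlation matrix. With $\widehat\alpha_i$ the least squares intercept, put
$$
x_i=\frac{\sqrt{w_T}\,\widehat\alpha_i}{\sigma_i},\qquad \delta_i=\frac{\sqrt{w_T}\,\alpha_i}{\sigma_i}.
$$
Under Gaussian errors, $x\sim\mathcal N(\delta,R)$.

A test $\phi:\mathbb R^N\to[0,1]$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. This class contains the known-variance versions of every $L_q$ test, the maximum test, higher criticism, and all their combinations. Define
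$$
\Pi_N(\theta,R)=\sup\bigl\{E\phi(\theta+y):\ \phi\text{ symmetric},\ E\phi(y)\le\xi\bigr\},\qquad y\sim\mathcal N(0,R).
$$
The maximizing test may depend on $\theta$ and $R$. Since $w_T$ is asymptotically proportional to $T$ for stationary factors, $\Pi_N(\delta/\sqrt\tau,R)$ represents the power of an oracle with $T/\tau$ periods.

**Remark 2.1.** When $R=I_N$ and the errors are Gaussian, symmetry costs nothing. Take any test based on the whole panel, and consider the loadings $\beta_i=-\alpha_i(F^\top F)^{-1}F^\top1_T$. Asset $i$ then has mean vector $\alpha_iM_F1_T$, so $x$ is sufficient when the variances are given. Conditioning the test on $x$ and averaging over signed permutations gives a symmetric test. Its power at $\delta$ is the average power of the original test over the signed permutations of $\delta$. Hence $\Pi_N(\delta,I_N)$ is the largest power that any test can guarantee when the magnitudes $|\delta_i|$ are known, but their order, their signs and the loadings are not.

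### 2.2 Weighted $L_q$-norm Test

Divide the sample into consecutive blocks $k=0,1,\dots,n$ of length $\lfloor T/(n+1)\rfloor$. Let $\widehat\sigma_i^2$ be the usual unbiased residual variance in block $0$. Let $\widehat\alpha_i^{(k)}$ and $w_{(k)}$ be the versions of $\widehat\alpha_i$ and $w_T$ in block $k$. Set
$$
V_{ik}=\frac{\sqrt{w_{(k)}}\,\widehat\alpha_i^{(k)}}{\widehat\sigma_i},\qquad
U_q=\frac1{\sqrt N}\binom nq^{-1/2}\sum_{i=1}^N\ \sum_{1\le k_1<\dots<k_q\le n}V_{ik_1}\cdots V_{ik_q}.
$$
This is the $L_q$ statistic of He et al. (2021), applied to the block intercepts. Its null variance is asymptotically
$$
\kappa_q(R)=\frac1N\sum_{i,j=1}^Nr_{ij}^q .
$$

To estimate $\kappa_q(R)$, form the differences
$$
D_{il}=\frac{\widehat\alpha_i^{(2l-1)}-\widehat\alpha_i^{(2l)}}{\widehat\sigma_i\,(w_{(2l-1)}^{-1}+w_{(2l)}^{-1})^{1/2}},\qquad 1\le l\le n/2 .
$$
Take $\lfloor n/(2q)\rfloor$ disjoint groups $G$ of $q$ indices $l$, and average $N^{-1}(\sum_i\prod_{l\in G}D_{il})^2$ over the groups. Let $\widehat\kappa_q$ be the larger of this average and $1$.

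By *weights* we mean numbers $c_q>0$ with $\sum c_q^2=1$ and $\sum c_q<\infty$. Let $J$ be an even integer with $J/\log N\to1/3$, and define
$$
S=\sum_{q\le J}c_q\frac{U_q}{\sqrt{\widehat\kappa_q}},\qquad W_i=\frac1{\sqrt n}\sum_{k=1}^nV_{ik}.
$$
The test $\psi_c$ rejects $H_0$ if
$$
S>z\qquad\text{or}\qquad \max_iW_i^2>2\log N+4\log\log N .
$$
We call the second rule the *screen*. Like the power enhancement component of Fan, Liao and Yao (2015), it has vanishing size.

**Assumption 2.1 (Factor design).** The number $p$ is fixed and the factors are nonrandom. The intercept and factors have full column rank in every block, and $\max_{1\le k\le n}|nw_{(k)}/w_T-1|\to0$.

**Assumption 2.2 (Independent component model).** $\varepsilon_t=\Sigma^{1/2}\zeta_t$. The $\zeta_{it}$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one.

**Assumption 2.3 (Weak cross-sectional dependence).** The eigenvalues of $R$ lie in $[1/K,K]$ for a constant $K$.

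**Assumption 2.4 (High-dimensional growth).** $N\to\infty$, $(\log N)^7=o(n)$ and $n^2=o(T)$.

**Remark 2.2.** Random factors independent of the errors are handled by conditioning. Suppose they are stationary with nonsingular covariance, and the entries of $f_t$ and $f_tf_t^\top$ have absolutely summable autocovariances. Then Assumption 2.1 holds in probability, by Chebyshev's inequality and a union bound over blocks.

Assumption 2.2 is the error model of Zhao, Ma and Feng (2026). Assumption 2.3 requires no sparsity of $R$, and it neither implies nor follows from their dependence condition. A suitable $n$ exists whenever $(\log N)^{14}=o(T)$, whereas they need $N=o(T^2)$. The test does not use $K$.

**Theorem 2.1.** Suppose Assumptions 2.1–2.4 hold, and let $c_q=2^{-q/4}$. The size of $\psi_c$ tends to $\xi$, uniformly over the $\Sigma$ allowed by Assumption 2.3. For every $\tau>\sqrt2$,
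$$
\liminf_{N\to\infty}\ \inf\ \bigl\{E\psi_c-\Pi_N(\delta/\sqrt\tau,R)\bigr\}\ge0, \tag{1}
$$
where the infimum is over all such $\Sigma$, all $\alpha\in\mathbb R^N$ and all loadings.

### 2.3 The Exact Price of Unknown Sparsity

Now fix a sequence of covariance matrices with $\kappa_q(R)\to\kappa_q$ for every $q$. Under Assumption 2.3, every sequence has such a subsequence. For $a\ge0$, define
$$
b(a)=\bigl(b_q(a)\bigr)_{q=2,4,\dots}\in\ell_2,\qquad b_q(a)=\frac{a^q}{\sqrt{q!\,\kappa_q}} .
$$
This is the limiting drift of the standardized $L_q$ statistics when $\sqrt N$ assets have $|\delta_i|=a$. Let $\tau^*(\kappa)$ be the infimum of those $\tau>0$ for which some $c\in\ell_2$ with $\|c\|\le1$ satisfies
$$
\langle c,\,b(\sqrt\tau\,a)\rangle\ \ge\ \|b(a)\|\qquad\text{for all }a\ge0. \tag{2}
$$
Replacing $c_q$ by $|c_q|$ shows that the feasible values of $\tau$ form a half-line.

**Theorem 2.2.** Suppose Assumptions 2.1–2.4 hold and $\kappa_q(R)\to\kappa_q$ for every $q$.

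(i) If $\tau>\tau^*(\kappa)$, there are weights $c$, depending only on $\tau$ and $\kappa$, such that $\psi_c$ has asymptotic size $\xi$ and (1) holds with the infimum over all $\alpha$ and all loadings.

(ii) If $\tau<\tau^*(\kappa)$ and $y\sim\mathcal N(0,R)$, then every sequence of symmetric tests with $\limsup E\phi_N(y)\le\xi$ satisfies
$$
\limsup_{N\to\infty}\ \inf_{\delta}\ \bigl\{E\phi_N(\delta+y)-\Pi_N(\delta/\sqrt\tau,R)\bigr\}<0 .
$$
If $R=I_N$ and the errors are Gaussian, the same holds for all tests of asymptotic level $\xi$ based on the panel, with the infimum also taken over loadings.

**Theorem 2.3.** For limits $\kappa$ arising under Assumption 2.3:

(i) $1.13\le\tau^*(\kappa)\le\sqrt2$.

(ii) The supremum of $\tau^*(\kappa)$ over all $K$ and all such $\kappa$ equals $\sqrt2$.

(iii) If $R=I_N$, then $1.15\le\tau^*(\kappa)\le2/\sqrt3<1.155$.

The value $\sqrt2$ has a simple source. Multiplying the sample by $\tau$ multiplies the drift of $U_q$ by $\tau^{q/2}$. A weight $\tau^{-q/2}$ therefore restores the oracle's drift at order $q$. These weights have unit norm exactly when $\sum_q\tau^{-q}=1$, that is, when $\tau=\sqrt2$.

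For uncorrelated errors, neighbouring orders respond to similar alternatives and can share weight. The proof of (iii) gives explicit weights, with $(c_2,c_4,c_6,c_8)\approx(0.87,0.14,0.30,0.21)$, that work for every $\tau>2/\sqrt3$.

**Remark 2.3.** A Cauchy or minimum-$p$ combination of finitely many fixed $L_q$ statistics and the maximum satisfies (1) for no finite $\tau$. The standard example behind the boundary of Donoho and Jin (2004) shows this.

Take Gaussian errors and $R=I_N$. Give $\lfloor N^{1/2-\epsilon}\rfloor$ assets the value $\delta_i^2=6\tau\epsilon\log N$, with $\epsilon$ so small that $\sqrt{3\tau\epsilon}+2^{-1/2}<1$. Each standardized power sum changes by $o_p(1)$, and the maximum is unchanged with probability tending to one. The combination therefore has no asymptotic power beyond its size.

The oracle can count the coordinates exceeding $\sqrt{6\epsilon\log N}$ in absolute value. This count shifts by order $N^{1/2-\epsilon}$ and has standard deviation $O(N^{1/2-3\epsilon/2})$, so its power tends to one.

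## 3 Conclusion

Under the assumptions of Section 2, not knowing the sparsity costs a symmetric test about 15% more data when the errors are uncorrelated, and at most a factor $\sqrt2$ under weak dependence. A weighted sum of $L_q$ statistics with a normal critical value, together with a screen of vanishing size, attains these bounds.

The results have three limits. First, the benchmark is Gaussian, and for $R\ne I_N$ it excludes tests that whiten the returns. Second, the lower bound concerns matching the whole power function, and matching a single prescribed power may be cheaper. Third, the results are asymptotic, and we have not studied finite-sample accuracy. The corresponding constants for whitened tests and for serially dependent errors remain open.

## 4 Appendix

### 4.1 Useful Lemmas

All statements below also hold along subsequences. Let $Z$ be standard normal, let $h_q$ be the orthonormal Hermite polynomials, and put
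$$
\lambda_N=\sqrt{2\log N},\qquad H_q(y)=\frac1{\sqrt N}\sum_ih_q(y_i),\qquad m_q(\delta)=\frac1{\sqrt{Nq!}}\sum_i\delta_i^q .
$$
We use $Eh_q(a+Z)=a^q/\sqrt{q!}$, the bound $|h_q(a)|\le e^{a^2/4}$ (Indritz, 1961), and
$$
v_q(a):=Eh_q(a+Z)^2=\sum_{j=0}^q\binom qj\frac{a^{2j}}{j!}\le e^{2|a|\sqrt q}.
$$

If $R$ is a correlation matrix with $\|R\|\le K$, the Schur product theorem gives $\|R^{\circ l}\|\le K$ for every entrywise power $l\ge1$. Hence $1\le\kappa_q(R)\le K$. For $y\sim\mathcal N(0,R)$, Hermite expansion then gives
$$
\operatorname{Var}\sum_if_i(y_i)\le K\sum_i\operatorname{Var}f_i(y_i). \tag{3}
$$

Write $g_i=\sigma_i/\widehat\sigma_i$ and $\omega_k=(w_{(k)}/w_T)^{1/2}$. Then
$$
V_{ik}=g_i(\omega_k\delta_i+\eta_{ik}),\qquad \eta_{ik}=\sum_jA_{ij}s_{jk},\qquad AA^\top=R .
$$
Each $s_{jk}$ is a unit-norm linear combination of the $\zeta_{jt}$ in block $k$. So the $s_{jk}$ are independent, standardized and uniformly sub-Gaussian.

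The Hanson–Wright inequality and a union bound give $\max_i|g_i-1|=O_p(\sqrt{n\log N/T})=o_p(1/\log N)$. Block $0$ is independent of the others. It therefore suffices to treat every *deterministic* sequence $g$ with $\max_i|g_i-1|=o(1/\log N)$, and we do so from now on. In particular $g_i^q\to1$ uniformly in $i$ and $q\le J$.

Let $U_q^0$ and $S^0$ denote $U_q$ and $S$ with $\delta$ set to zero. The $\widehat\kappa_q$ do not depend on $\delta$.

**Lemma 4.1 (Null limit).** Suppose $\|R\|\le K$ and $\kappa_q(R)\to\kappa_q$ for every $q$.

(i) For $y\sim\mathcal N(0,R)$, the $H_q(y)$ converge jointly to independent $\mathcal N(0,\kappa_q)$ variables. So do the $U_q^0$.

(ii) $\widehat\kappa_q\to\kappa_q$ in probability for fixed $q$, and $\max_{q\le J}E\widehat\kappa_q=O(1)$.

(iii) $S^0$ converges in law to $\mathcal N(0,1)$.

*Proof.* (i) The variable $H_q(y)$ lies in the $q$th Wiener chaos and has variance $\kappa_q(R)$. For $1\le l<q$, the $l$th contraction of its kernel has squared norm
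$$
(Nq!)^{-2}\operatorname{tr}\{(R^{\circ l}R^{\circ(q-l)})^2\}\le K^4/N .
$$
Chaos variables of distinct orders with converging variances and vanishing contractions are asymptotically independent normal (Peccati and Tudor, 2005).

In $U_q^0$ we may replace $g_i$ by $1$, with error $o(1)$ in $L^2$. The result is a multilinear polynomial of degree $q$ in the $s_{jk}$, with variance $\kappa_q(R)$. By symmetry among blocks, the squared coefficients of the monomials containing a given $s_{jk}$ sum to at most $qK/n\to0$.

For multilinear polynomials of fixed degree with vanishing influences, Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010) allows standardized inputs with bounded third moments to be replaced by Gaussian ones. Apply it to linear combinations of the $U_q^0$. With Gaussian inputs and $y_i=n^{-1/2}\sum_k\eta_{ik}$, Wick's formula gives
$$
E\{U_q^0-H_q(y)\}^2=2\kappa_q(R)\Bigl[1-\Bigl\{\frac{n!}{(n-q)!\,n^q}\Bigr\}^{1/2}\Bigr]\to0 .
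$$

(ii) The averaged terms are independent, with mean $\kappa_q(R)\{1+o(1)\}$ uniformly in $q\le J$. Each is the square of a multilinear polynomial of degree $q$ in independent standardized sub-Gaussian variables. For fixed $q$, hypercontractivity bounds its variance, so Chebyshev's inequality applies.

(iii) Since $\widehat\kappa_q\ge1$, the terms with $q>D$ have $L^1$ norm at most $C\sum_{q>D}c_q$. Apply (i) and (ii) to the other terms, and let $D\to\infty$. ∎

Call a sequence $\delta$ *thin* if $\max_i|\delta_i|\le\{1+o(1)\}\lambda_N$ and, for each $s\in(0,1]$,
$$
\#\{i:|\delta_i|\ge s\lambda_N\}\le N^{(1-s)^2+o(1)} .
$$
For thin $\delta$, continuous $f$ and $s_0\in(0,1]$, cutting $[s_0,1]$ into short intervals gives
$$
\sum_{i:\,|\delta_i|\ge\{s_0-o(1)\}\lambda_N}N^{f(|\delta_i|/\lambda_N)}\le N^{\max_{s_0\le s\le1}\{(1-s)^2+f(s)\}+o(1)} . \tag{4}
$$

**Lemma 4.2 (The screen).** If $\delta=0$, the screen rejects with probability tending to zero. If $\delta$ is not thin, it rejects with probability tending to one along a subsequence.

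*Proof.* We have $W_i=g_i(\bar\omega\delta_i+\bar\eta_i)$, where $\bar\omega=n^{-1/2}\sum_k\omega_k\to1$ and $\bar\eta_i=n^{-1/2}\sum_k\eta_{ik}$. By Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017), the laws of $\bar\eta$ and $y\sim\mathcal N(0,R)$ differ on rectangles by $O[\{\log^7(Nn)/n\}^{1/6}]=o(1)$. The first claim now follows from the Gaussian union bound.

If some $|\delta_i|\ge(1+\epsilon)\lambda_N$ infinitely often, that coordinate triggers the screen. Otherwise there are $s\in(0,1]$ and $\epsilon>0$ such that, infinitely often, more than $N^{(1-s)^2+\epsilon}$ indices have $|\delta_i|\ge s\lambda_N$.

Fix a small $r>0$. Since $\sum_jr_{ij}^2\le K$, greedy selection retains a set $I$ containing at least a fraction $r^2/K$ of these indices, with all pairwise $|r_{ij}|\le r$. By Slepian's inequality, $\max_{i\in I}\operatorname{sgn}(\delta_i)y_i$ stochastically dominates $\sqrt r\,Z_0+\sqrt{1-r}\max_{i\in I}Z_i$, where the $Z_i$ are independent standard normals. For small $r$ and some $\epsilon'>0$, this exceeds $(1-s+\epsilon')\lambda_N$ with probability tending to one. The screen then rejects. ∎

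**Lemma 4.3 (Expansion under the alternative).** Uniformly in $q\le J$, $EU_q=\{1+o(1)\}^q\,m_q(\delta)$. If $\delta$ is thin, then
$$
\sum_{q\le J}|U_q-U_q^0-EU_q|=o_p\{1+m_2(\delta)\}.
$$

*Proof.* Let $e_j$ be the $j$th elementary symmetric polynomial. Then
$$
U_q=\frac1{\sqrt N}\binom nq^{-1/2}\sum_{I\subset\{1,\dots,n\},\,|I|\le q}e_{q-|I|}\bigl((\omega_k)_{k\notin I}\bigr)\sum_ig_i^q\,\delta_i^{\,q-|I|}\prod_{k\in I}\eta_{ik}.
$$
The term $I=\emptyset$ is the mean. It has the stated form because $\omega_k\sim n^{-1/2}$ uniformly and $J=o(n)$. The terms with $|I|=q$ sum to $U_q^0$.

Terms with different $I$ are uncorrelated. For nonempty $I$, the vector $(\prod_{k\in I}\eta_{ik})_i$ has covariance $R^{\circ|I|}$. With $j=q-|I|$,
$$
\binom nq^{-1}\binom n{q-j}\binom{n-q+j}j^2n^{-j}\le\binom qj\frac1{j!}.
$$
Since $\{1+o(1)\}^J=N^{o(1)}$, it follows that, uniformly in $q\le J$,
$$
E(U_q-U_q^0-EU_q)^2\le N^{-1+o(1)}\sum_i\{v_J(\delta_i)-1\}. \tag{5}
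$$

Summing the series for $v_J$ from its top term gives $v_J(a)\le(ea^2/J)^Je^{J^2/a^2}$. Since $\tfrac13\log(6e)+\tfrac1{18}<0.987$, eventually $v_J(\lambda_N)\le N^{0.99}$. The function $e^{a^2/2}v_J(a)=E\{h_J(Z)^2e^{aZ}\}$ is log-convex and equals $1$ at zero. Therefore
$$
v_J(s\lambda_N)\le N^{1.99s-s^2},\qquad 0\le s\le1 .
$$
Because $v_J(sa)\le s^{2J}v_J(a)$ for $s\ge1$, this extends to $s\le1+o(1)$ at the cost of a factor $N^{o(1)}$.

By (4), the indices with $|\delta_i|\ge\lambda_N/10$ contribute at most $N^{0.999+o(1)}$ to the sum in (5). For the other indices, monotonicity of $\{v_J(a)-1\}/a^2$ in $|a|$ gives $v_J(\delta_i)-1\le N^{0.2}\delta_i^2$. So (5) is at most $N^{-0.001+o(1)}\{1+m_2(\delta)\}$. Summing the square roots over the $O(\log N)$ orders proves the claim. ∎

We next bound the power of an arbitrary symmetric test. For $0<\rho<1$, put $T_\rho\phi(y)=E\phi(\rho y+\sqrt{1-\rho^2}\,\mathbf Z)$, where $\mathbf Z\sim\mathcal N(0,I_N)$. Call a sequence of random vectors $X\in\mathbb R^N$ *regular* if, for every $r\in(0,1)$,
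$$
\sum_qr^q\Bigl\{H_q(X)^2+\frac1N\sum_ih_q(X_i)^2\Bigr\}=O_p(1).
$$
Expanding in the $h_q$ shows that, for regular $X$ and every even polynomial $P$,
$$
N^{-1}\sum_iP(X_i)\to EP(Z)\quad\text{in probability}. \tag{6}
$$

**Lemma 4.4 (Smoothed symmetric tests).** Fix $\rho\in(0,1)$ and symmetric tests $\phi_N$. There are a subsequence and continuous functions $F_D$ with values in $[0,1]$, for $D=2,4,\dots$, such that for every regular $X$,
$$
\lim_{D\to\infty}\limsup_{N}E\bigl|T_\rho\phi_N(X)-F_D(H_2(X),\dots,H_D(X))\bigr|=0 .
$$

*Proof.* Let $\nu$ be a partition with at most $N$ parts, all even, and let $|\nu|$ be the sum of its parts. Pad $\nu$ with zeros to length $N$. Let $\Psi_\nu(y)$ be the sum of $\prod_ih_{\nu'_i}(y_i)$ over its distinct rearrangements $\nu'$, normalized in $L^2(\mathcal N(0,I_N))$.

These functions form an orthonormal basis of the symmetric functions. The Mehler kernel is square integrable for each fixed $y$, so pointwise
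$$
T_\rho\phi_N(y)=\sum_\nu\rho^{|\nu|}a_{N,\nu}\Psi_\nu(y),\qquad\sum_\nu a_{N,\nu}^2\le1 .
$$
Choose a subsequence along which every $a_{N,\nu}$ converges.

*High degrees.* By Cauchy–Schwarz, the terms with $|\nu|>D$ sum to at most $\{\rho^DB(y)\}^{1/2}$ in absolute value, where $B(y)=\sum_\nu\rho^{|\nu|}\Psi_\nu(y)^2$. We show that $B(X)=O_p(1)$.

Put $u_i=(1,\rho h_2(X_i),\rho^2h_4(X_i),\dots)\in\ell_2$, and let $\Gamma$ be the Gram matrix of the $u_i$. Then $B(X)$ is the squared norm of the symmetrization of $u_1\otimes\dots\otimes u_N$, which equals $\operatorname{per}(\Gamma)/N!$.

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\Gamma/N$, and let $\chi$ be a circular complex Gaussian vector with covariance $\Gamma$. Wick's formula and the arithmetic–geometric mean inequality give the following version of the bound of Han and Niles-Weed (2024):
$$
B(X)=\frac{E\prod_i|\chi_i|^2}{N!}\le\frac{E(N^{-1}\sum_i|\chi_i|^2)^N}{N!}=\sum_{k_1+\dots+k_N=N}\ \prod_j\ell_j^{k_j}. \tag{7}
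$$
The last step holds because $N^{-1}\sum_i|\chi_i|^2$ is a sum of independent exponential variables with means $\ell_j$.

The nonzero $\ell_j$ are the nonzero eigenvalues of
$$
\frac1N\sum_iu_iu_i^\top=\begin{pmatrix}1&\bar u^\top\\ \bar u&C_0\end{pmatrix},\qquad N\|\bar u\|^2=\sum_q\rho^qH_q(X)^2=O_p(1).
$$
By (6), the entries of $C_0$ converge to those of $\operatorname{diag}(\rho^2,\rho^4,\dots)$. Regularity with some $r\in(\rho,1)$ makes the tail of its trace uniformly small in probability. Hence $\|C_0\|\to\rho^2$ in probability and $\operatorname{tr}C_0=O_p(1)$.

On the event $\|C_0\|<1$, the Rayleigh quotient and interlacing give
$$
1\le\ell_1\le1+\frac{\|\bar u\|^2}{1-\|C_0\|},\qquad\ell_2\le\|C_0\|,\qquad\sum_{j\ge2}\ell_j\le\operatorname{tr}C_0 .
$$
So (7) is at most
$$
\ell_1^N\prod_{j\ge2}(1-\ell_j)^{-1}\le\exp\Bigl\{\frac{N\|\bar u\|^2+\operatorname{tr}C_0}{1-\|C_0\|}\Bigr\}=O_p(1).
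$$

*Low degrees.* This step follows the classical expansion of symmetric statistics (Dynkin and Mandelbaum, 1983). Fix $\nu$ with $k$ parts. Up to a convergent constant, $\Psi_\nu(X)$ equals $N^{-k/2}\sum\prod_{l\le k}h_{\nu_l}(X_{i_l})$, summed over distinct $i_1,\dots,i_k$.

By inclusion–exclusion, this is a fixed polynomial in the quantities $N^{-|I|/2}\sum_i\prod_{l\in I}h_{\nu_l}(X_i)$, for nonempty $I\subset\{1,\dots,k\}$. For $|I|=1$ these are the $H_{\nu_l}(X)$. For $|I|\ge2$, (6) shows that they converge to constants that are the same for all regular $X$.

So the terms with $|\nu|\le D$ sum to a fixed polynomial in $H_2(X),\dots,H_D(X)$, plus $o_p(1)$. Let $F_D$ be this polynomial clipped to $[0,1]$. Since $T_\rho\phi_N\in[0,1]$, the claim follows. ∎

The following tail condition on a sequence $\vartheta\in\mathbb R^N$ makes its large coordinates negligible:
$$
\lim_{M\to\infty}\limsup_N\sum_{i:\,|\vartheta_i|>M}E\min\bigl\{1,\,N^{-1/2}e^{(\vartheta_i+Z)^2/4}\bigr\}=0 . \tag{8}
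$$

**Lemma 4.5 (Shifted Gaussian vectors).** Let $y\sim\mathcal N(0,R)$ with $\|R\|\le K$ and $\kappa_q(R)\to\kappa_q$. Suppose $\vartheta$ satisfies (8) and $m_q(\vartheta)\to\mu_q<\infty$ for every $q$. Then $X=\vartheta+y$ is regular, and the $H_q(X)$ converge jointly to independent $\mathcal N(\mu_q,\kappa_q)$ variables.

*Proof.* Call $i$ large if $|\vartheta_i|>M$, and let $L_M=N^{-1/2}\sum_{i\text{ large}}e^{X_i^2/4}$. For every $q$, the large indices contribute at most $L_M$ to $|H_q(X)|$ and at most $L_M^2$ to $N^{-1}\sum_ih_q(X_i)^2$. By (8), $\lim_M\limsup_NE\min(1,L_M)=0$.

Each remaining index has $Eh_q(X_i)^2\le e^{2M\sqrt q}$. Their contribution to $H_q(X)$ has mean at most $\sqrt2\,m_2(\vartheta)M^{q-2}/\sqrt{q!}$. By (3), it has variance at most $Ke^{2M\sqrt q}$. These bounds prove regularity.

Now fix $q$. There are $O(\sqrt N)$ large indices, so by (3) they contribute $o_p(1)$ to $H_q(y)$. Consider the sum of $N^{-1/2}\{h_q(X_i)-h_q(y_i)\}$ over the remaining indices. Its variance is at most $C_{q,M}N^{-1}\sum_i\vartheta_i^2\to0$. Its mean differs from $m_q(\vartheta)$ by at most $C_qm_{q+2}(\vartheta)/M^2$.

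Letting $N\to\infty$ and then $M\to\infty$ gives $H_q(X)=H_q(y)+\mu_q+o_p(1)$. Apply Lemma 4.1. ∎

**Proposition 4.1 (Power envelope).** Suppose Assumption 2.3 holds, $\kappa_q(R)\to\kappa_q$ and $m_q(\theta)\to\mu_q$ for every $q$. Suppose that, for all $\rho\le1$ close enough to $1$, $\theta/\rho$ satisfies (8) and $\sum\rho^{-2q}\mu_q^2<\infty$. Then
$$
\Pi_N(\theta,R)\to\Phi(d-z),\qquad d^2=\sum_q\mu_q^2/\kappa_q .
$$

*Proof.* For the lower bound, use the symmetric statistic $\sum_{q\le D}\mu_qH_q/\kappa_q$, apply Lemma 4.5, and let $D\to\infty$. If $d=0$, use the constant test.

For the upper bound, take $\rho<1$ close to $1$, with $1-\rho^2<1/K$. Then $R'=\{R-(1-\rho^2)I_N\}/\rho^2$ is a correlation matrix of bounded norm, and
$$
\kappa_q(R')\to\kappa'_q=1+\rho^{-2q}(\kappa_q-1)\ge\kappa_q .
$$
For $y\sim\mathcal N(0,R)$ and $y'\sim\mathcal N(0,R')$,
$$
E\phi(\theta+y)=E\,T_\rho\phi(\theta/\rho+y'). \tag{9}
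$$

Take symmetric level-$\xi$ tests whose power tends to $\limsup\Pi_N$ along a subsequence. Apply Lemmas 4.4 and 4.5 to both $X=y'$ and $X=\theta/\rho+y'$.

Then $F_D$ is a test of $\bigotimes_{q\le D}\mathcal N(0,\kappa_q')$ against $\bigotimes_{q\le D}\mathcal N(\rho^{-q}\mu_q,\kappa_q')$. Its size is at most $\xi+\epsilon_D$ and its power is at least $\limsup\Pi_N-\epsilon_D$, where $\epsilon_D\to0$. The Neyman–Pearson lemma gives
$$
\limsup\Pi_N\le\Phi\Bigl\{\Bigl(\sum_q\rho^{-2q}\mu_q^2/\kappa_q\Bigr)^{1/2}-z\Bigr\}.
$$
Let $\rho\uparrow1$. ∎

**Lemma 4.6 (Checking the tail condition).** Suppose $\delta$ is thin and $m_q(\delta)\le C\tau_1^{q/2}$ for all $q\le J$, where $\tau_1\ge1.1$. Then $\vartheta=\delta/\sqrt{\tau'}$ satisfies (8) for every $\tau'>\tau_1$.

*Proof.* For $0\le k\le1$,
$$
E\min\{1,N^{-1/2}e^{(a+Z)^2/4}\}\le N^{-k/2}Ee^{k(a+Z)^2/4}\le\sqrt2\,N^{-k/2}e^{ka^2/(4-2k)} . \tag{10}
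$$

First consider $M^2<\vartheta_i^2\le J$, with $M\ge2$. Choose the even $q$ with $q-2<\vartheta_i^2\le q$. Stirling's formula gives $e^{\vartheta_i^2/2}\le Cq^{1/4}\vartheta_i^q/\sqrt{q!}$. By (10) with $k=1$, these indices contribute at most
$$
C\sum_{M^2<q\le J}q^{1/4}m_q(\vartheta)\le C\sum_{q>M^2}q^{1/4}(\tau_1/\tau')^{q/2}.
$$
This tends to zero as $M\to\infty$.

The remaining indices have $|\vartheta_i|=s\lambda_N$ with $6^{-1/2}-o(1)\le s\le\tau'^{-1/2}+o(1)$. Taking $k=\min\{1,2(1-s)\}$ in (10) bounds each term by $\sqrt2N^{-\varrho(s)}$. Here $\varrho(s)=\frac12-s^2$ for $s\le\frac12$, and $\varrho(s)=(1-s)^2$ for $s\ge\frac12$. By (4), their sum tends to zero provided that
$$
(1-\sqrt{\tau'}s)^2<\varrho(s)\qquad\text{for }6^{-1/2}\le s\le\tau'^{-1/2}.
$$
For $s\ge\frac12$ this holds because $\tau'>1$. For $s\le\frac12$, the convex function $(1-\sqrt{1.1}\,s)^2+s^2$ is below $0.494$ at both $s=6^{-1/2}$ and $s=\frac12$, which suffices. ∎

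**Proposition 4.2 (Comparison with the oracle).** Suppose Assumptions 2.1–2.4 hold and $\kappa_q(R)\to\kappa_q$ for every $q$. Let $\tau>1.1$. Let the weights satisfy (2), and suppose $c_q\ge c_0\tau_0^{-q/2}$ for some $c_0>0$ and $\tau_0\in(0,\tau)$. Then, for every sequence $\delta$,
$$
\liminf\{E\psi_c-\Pi_N(\delta/\sqrt\tau,R)\}\ge0 .
$$

*Proof.* Suppose instead that $E\psi_c\le\Pi_N-\epsilon\le1-\epsilon$ along a subsequence. By Lemma 4.2, $\delta$ is thin along it. Lemma 4.3 gives
$$
S=S^0+\sum_{q\le J}\frac{c_q\,EU_q}{\sqrt{\widehat\kappa_q}}+o_p\{1+m_2(\delta)\}, \tag{11}
$$
and every term of the sum is nonnegative.

Let $\Lambda_N=\max_{q\le J}c_qEU_q$, so that $m_2(\delta)=O(\Lambda_N)$. At the maximizing order, $\widehat\kappa_q=O_p(1)$ by Lemma 4.1(ii). If $\Lambda_N\to\infty$ along a further subsequence, then $S\to\infty$ in probability, which is impossible. So $\Lambda_N=O(1)$.

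Fix $\tau_1$ with $\max(\tau_0,1.1)<\tau_1<\tau$. By Lemma 4.3, eventually $m_q(\delta)\le C\tau_1^{q/2}$ for all $q\le J$. Put $\theta=\delta/\sqrt\tau$, and pass to a subsequence on which $m_q(\theta)\to\mu_q\le C(\tau_1/\tau)^{q/2}$ for every $q$.

Lemma 4.6 with $\tau'=\rho^2\tau$ shows that Proposition 4.1 applies, so $\Pi_N\to\Phi(d-z)$. Keeping finitely many terms in (11), and then letting their number grow, gives
$$
\liminf E\psi_c\ge\Phi(\Delta-z),\qquad\Delta=\sum_qc_q\tau^{q/2}\mu_q/\sqrt{\kappa_q}\in[0,\infty].
$$

It remains to show that $\Delta\ge d$. The triangle inequality and (2) give
$$
\Bigl\|\frac1{\sqrt N}\sum_{|\theta_i|\le M}b(|\theta_i|)\Bigr\|\le\Bigl\langle c,\ \frac1{\sqrt N}\sum_{|\theta_i|\le M}b(\sqrt\tau\,|\theta_i|)\Bigr\rangle .
$$
The $q$th term on the right is bounded by $C_M(\sqrt\tau M)^q/\sqrt{q!}$, which is summable. So the upper limit of the right side is at most $\Delta$. The $q$th coordinate on the left is at least $\{m_q(\theta)-C_qM^{-2}\}/\sqrt{\kappa_q}$. Letting $N\to\infty$ and then $M\to\infty$ gives $d\le\Delta$, a contradiction. ∎

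### 4.2 Proof of Theorem 2.1

Every sequence of correlation matrices allowed by Assumption 2.3 has a subsequence on which all $\kappa_q(R)$ converge. It therefore suffices to treat such sequences. The size tends to $\xi$ by Lemmas 4.1 and 4.2.

The weights $c_q=2^{-q/4}$ satisfy $\sum c_q^2=1$. For $\tau\ge\sqrt2$ we have $c_q\tau^{q/2}\ge1$, so
$$
\langle c,b(\sqrt\tau a)\rangle\ge\sum_qb_q(a)\ge\|b(a)\| . \tag{12}
$$
Apply Proposition 4.2 with $\tau_0=\sqrt2$. ∎

### 4.3 Proof of Theorem 2.2

(i) Theorem 2.3(i), whose proof below does not use this theorem, gives $\tau^*(\kappa)>1.1$. Choose $\tau_0\in(\tau^*(\kappa),\tau)$ and a nonnegative $c'$ with $\|c'\|\le1$ that satisfies (2) at $\tau_0$.

For small $c_0>0$, the sequence $c'_q(\tau_0/\tau)^{q/2}+c_0\tau_0^{-q/2}$ is summable, has norm at most one, and satisfies (2) at $\tau$. Scale it up to unit norm and apply Proposition 4.2. The size claim follows from Lemmas 4.1 and 4.2.

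(ii) Suppose the conclusion fails. Then along a subsequence the infimum in (ii) is at least $-o(1)$. Fix $\rho$, $R'$ and $\kappa'$ as in the proof of Proposition 4.1, and pass to the subsequence given by Lemma 4.4.

Let $G=(G_q)$ be independent standard normals. Let $F_\infty\in[0,1]$ be a weak $L^2$ limit point of $F_D(\sqrt{\kappa_2'}G_2,\dots,\sqrt{\kappa_D'}G_D)$.

Fix $a>0$ and $t\ge0$. Let $\delta$ have $\lfloor t\sqrt N\rfloor$ entries equal to $\sqrt\tau a$, and zeros elsewhere. Condition (8) is trivial for bounded entries. By (9) and Lemmas 4.4 and 4.5,
$$
E\phi_N(\delta+y)\to E\bigl[F_\infty\,e^{t\langle v,G\rangle-t^2\|v\|^2/2}\bigr],\qquad v_q=\frac{(\sqrt\tau a/\rho)^q}{\sqrt{q!\,\kappa'_q}} .
$$
By Proposition 4.1, $\Pi_N(\delta/\sqrt\tau,R)\to\Phi(t\|b(a)\|-z)$.

The first limit is at least the second for all $t\ge0$. At $t=0$, the level constraint then forces $EF_\infty=\xi$. Differentiating at $t=0$ gives
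$$
\sum_qv_q\,E(F_\infty G_q)\ge\Phi'(z)\,\|b(a)\| .
$$

For a unit vector $u$, the Neyman–Pearson argument gives $E(F_\infty\langle u,G\rangle)\le E(Z\,1_{\{Z>z\}})=\Phi'(z)$. So $c_q=|E(F_\infty G_q)|/\Phi'(z)$ has $\|c\|\le1$, and it does not depend on $a$.

Since $\kappa_q'\ge\kappa_q$, this $c$ satisfies (2) at $\tau/\rho^2$. Hence $\tau^*(\kappa)\le\tau/\rho^2$, and letting $\rho\uparrow1$ gives a contradiction.

For $R=I_N$, the function $\Pi_N(\cdot,I_N)$ is invariant under signed permutations. The reduction in Remark 2.1 therefore does not decrease the infimum, which extends the result to all tests. ∎

### 4.4 Proof of Theorem 2.3

Letting $a\downarrow0$ in (2) shows that any feasible $c$ has $c_2\ge1/\tau$. Let $\iota_q$ denote the unit vector of order $q$.

(i) The upper bound is (12). For the lower bound, suppose (2) holds at $\tau=1.13$.

Let $P_j=b_{2j}(a)^2/\|b(a)\|^2$ for $j\ge1$. Let $P^0$ be the same distribution for $\kappa\equiv1$ and $a^2=8$. As $a$ varies, the mean of $P$ ranges continuously over $(1,\infty)$, so we can choose $a$ to make the two means equal.

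By Cauchy–Schwarz, $\kappa_{2j}$ is log-convex in $j$. Hence $P_j/P^0_j$ is log-concave. Together with equal means, this implies $\sum f(j)P_j\le\sum f(j)P^0_j$ for convex $f$ (Whitt, 1985). Taking $f(j)=\max(2-j,0)$ and $f(j)=\tau^{2j}$ gives
$$
P_1\le\frac{32}{\cosh8-1}<0.0215,\qquad\sum_j\tau^{2j}P_j\le\frac{\cosh9.04-1}{\cosh8-1}<2.831 .
$$
Dividing (2) by $\|b(a)\|$ and using $1/\tau\le c_2\le1$ gives
$$
1\le\tau\sqrt{P_1}+(1-\tau^{-2})^{1/2}\Bigl(\sum_j\tau^{2j}P_j\Bigr)^{1/2}<0.95,
$$
a contradiction.

(ii) Fix $\tau<\sqrt2$, and choose $L$ with $\sum_{k=1}^{L-1}\tau^{-2k}>1$. Let $\Lambda\ge2$ be an integer.

Divide the assets into $L-1$ groups of asymptotically equal size. In group $l$, form equicorrelated blocks of size $1+\Lambda^{L^2-l^2}$ with correlation $\Lambda^{-(L-l)}$. Different blocks, and the boundedly many leftover assets, are uncorrelated. Assumption 2.3 holds with $K$ depending on $L$ and $\Lambda$, and
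$$
\kappa_{2j}=1+\frac1{L-1}\sum_{l=1}^{L-1}\Lambda^{(L-j)^2-(l-j)^2}.
$$
As $\Lambda\to\infty$, this gives $\kappa_{2j}\asymp\Lambda^{(L-j)^2}$ for $j\le L$.

For $1\le k<L$, take $a^4=\Lambda^{-2(L-k)}$. Then
$$
b_{2j}(a)^2\asymp\Lambda^{k^2-L^2-(j-k)^2}\quad(j\le L),\qquad b_{2j}(a)^2\le\frac{\Lambda^{k^2-L^2-(L-k)^2}}{(2j)!}\quad(j>L).
$$
So $b(\sqrt\tau a)/\|b(a)\|\to\tau^k\iota_{2k}$ in $\ell_2$ as $\Lambda\to\infty$.

Condition (2) would therefore force $c_{2k}\ge\tau^{-k}-o(1)$ for every $k<L$. For large $\Lambda$ this contradicts $\|c\|\le1$. Hence $\tau^*(\kappa)\ge\tau$.

(iii) Here $\kappa\equiv1$, so $\langle b(a),b(a')\rangle=\cosh(aa')-1$ and $\|b(a)\|=\sqrt2\sinh(a^2/2)$.

*Upper bound.* Take $\tau=2/\sqrt3$ and
$$
c_{2j}=\frac{\gamma_j}{\sqrt2}\,(2\tau)^{-j}\binom{2j}j^{1/2},\qquad(\gamma_1,\gamma_2,\gamma_3)=(2,\,0.44,\,1.15),\quad\gamma_j=1\ \ (j\ge4).
$$
Since $\sum_{j\ge1}\binom{2j}j(3/16)^j=1$,
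$$
2\|c\|^2=1+3\cdot\tfrac38-0.8064\cdot\tfrac{27}{128}+0.3225\cdot\tfrac{135}{1024}<1.998 .
$$

With $s=a^2/2$, condition (2) reads $\sum_j\gamma_js^j/j!\ge2\sinh s$. This is equivalent to
$$
\frac{s-1+e^{-s}}{s^2}\ge0.28-0.025s .
$$
The left side equals $\int_0^1(1-u)e^{-us}\,du$, so it is convex. Its tangent at $s=5$ has intercept above $0.282$ and slope above $-0.0244$. This proves the inequality.

After scaling to unit norm, these weights meet the conditions of Proposition 4.2 for every $\tau>2/\sqrt3$.

*Lower bound.* Take $\tau=1.15$ and
$$
v=0.79\,\iota_2+0.016\,b(2.5\sqrt\tau)+2.7\cdot10^{-5}\,b(4\sqrt\tau).
$$
Any feasible $c$ would satisfy
$$
\|v\|\ge\langle c,v\rangle\ge\frac{0.79}{1.15}+\sqrt2\,\bigl(0.016\sinh3.125+2.7\cdot10^{-5}\sinh8\bigr)>1.0008 .
$$
On the other hand, $\cosh7.1875<661.4$, $\cosh11.5<49358$ and $\cosh18.4<4.8977\cdot10^7$. Expanding the square gives
$$
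\|v\|^2<0.6241+0.12904+0.16907+0.04265+0.03571<1.0006 .
$$
This is a contradiction, so $\tau^*(\kappa)\ge1.15$. ∎
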